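# On the dominant of the s-t-cut polytope: Few faces contain all near-minimum vertices

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\lambda$ be the least number of edges in an s-t-cut of a directed or undirected graph, and let $r\ge1$. We show that the vertices of the dominant of the s-t-cut polytope that belong to cuts with at most $\lambda+r$ edges lie on $\lambda^{2r}(2r)^{O(r)}$ bounded faces, however large the graph is. For directed graphs and fixed $r$, the order $\lambda^{2r}$ is best possible. The proof extends the Picard–Queyranne description of minimum s-t-cuts to all inclusionwise minimal cuts with at most $\lambda+r$ edges.

**Keywords** Flows · Cuts · Polyhedral combinatorics · Near-minimum cuts

**Mathematics Subject Classification** 90C27 · 90C35 · 90C57

## 1 Introduction

Skutella and Weber [17] describe the vertices, edges, and facets of the dominant $P^{\uparrow}_{s\text{-}t\text{-cut}}$ of the s-t-cut polytope. We ask how its vertices are distributed over faces of higher dimension.

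For cuts with the least possible number of edges the answer is classical. There may be exponentially many of them, but they are the vertices of one bounded face, and a single residual graph describes them all [14]. This fails as soon as one more edge is allowed. We prove that the number of faces needed for cuts with $r$ additional edges is nevertheless independent of the size of the graph. For directed graphs and fixed $r$ we determine its order of growth.

**Notation** Let $G=(V,E)$ be a directed or undirected graph with distinct nodes $s,t$ and at least one s-t-path. Parallel edges are allowed and paths are simple. An *s-t-set* is a set $X\subseteq V\setminus\{t\}$ containing $s$. It defines the s-t-cut $\delta^+(X)$ of edges leaving $X$, or $\delta(X)$ if $G$ is undirected. The number of edges in this cut is the *order* of $X$, and $\lambda\ge1$ denotes the least order of an s-t-set. A cut is *minimal* if it properly contains no other s-t-cut. In this case we call $X$ *basic*. We write $[k]:=\{1,\dots,k\}$.

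**The polyhedron** We consider
$$P^{\uparrow}_{s\text{-}t\text{-cut}}=\{x\in\mathbb R^E_+ \mid x(P)\ge1\text{ for every s-t-path }P\}.$$
Its vertices are the incidence vectors $\chi^C$ of the minimal s-t-cuts $C$ [17]. Its bounded faces are the sets of minimizers of strictly positive linear functions. Hence several vertices lie on a common bounded face if and only if their cuts are simultaneously minimum for some capacities $c>0$.

**Results from the literature** Picard and Queyranne [14] identify the minimum s-t-cuts with the closed sets of a residual graph. Baswana, Bhanja, and Pandey [2] give compact structures for s-t-cuts with $\lambda+1$ edges. For undirected graphs, Marx, O'Sullivan, and Razgon [13] capture all small minimal s-t-separators in a graph of bounded treewidth. Near-minimum global cuts of undirected graphs have a polygon representation [3].

The closest work is the flow-augmentation technique of Kim, Kratsch, Pilipczuk, and Wahlström [8, 9]. For a directed graph they compute
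$$2^{O(k^4\log k)}(\log|V|)^{O(k^3)}$$
sets of arcs of infinite capacity, such that each minimal cut with at most $k$ edges becomes a minimum cut when one of the sets is added [8, Theorem 1.2]. See [6] for a recent use of this bound. Their randomized versions succeed with probability $2^{-O(k^4\log k)}$ for directed graphs [8] and $2^{-O(k\log k)}$ for undirected graphs [9]. They also treat certain nonminimal cuts, which we do not. These theorems do not directly yield bounded faces of $P^{\uparrow}_{s\text{-}t\text{-cut}}$, because a minimum cut of an augmented graph need not be minimal in $G$.

We take two ideas from [8]: adding arcs of infinite capacity, and tracking the last node of a flow path that is reachable in the residual graph. Lemma 3 below combines the anti-isolation argument of Marx (see [10, 16]) with the polynomial set systems of Kautz and Singleton [7], as used for coloring by Linial [11].

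**Our contribution** For $r\ge1$ let
$$N(\lambda,r):=\lambda^{2r}(6r)^{48r}.$$
We have not optimized the second factor. We show that the minimal cuts with exactly $\lambda+r$ edges are the union of at most $N(\lambda,r)$ families, each of which is the family of all minimum cuts of a network (Theorem 1). Each family lies on a bounded face. Thus $2N(\lambda,r)$ positive capacity vectors suffice to make every minimal cut with at most $\lambda+r$ edges a minimum cut (Theorem 2). They can be computed deterministically in time $\lambda^{2r}(2r)^{O(r)}$ times a polynomial in the size of $G$. Some directed graphs require $\lfloor\lambda/(2r)\rfloor^{2r}$ faces (Theorem 3).

In particular, flow-augmentation for minimal cuts needs a number of arc sets that does not depend on $|V|$. This number is $2^{O(k\log k)}$ for $k=\lambda+r$, and it is polynomial in $k$ for fixed $r$. We also obtain an algorithm for optimizing weights of arbitrary sign over the minimal cuts with $\lambda+r$ edges, and an extended formulation of their convex hull with $O(|V|)$ inequalities for fixed $\lambda$ and $r$.

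Section 2 relates lattices of cuts to faces. Section 3 gives two constructions whose cost depends only on the order of a cut. In Sect. 4 we reduce this order from $\lambda+r$ to at most $3r$. Lower bounds follow in Sect. 5. Graphs are directed unless stated otherwise.

## 2 Lattices and bounded faces

An s-t-set $X$ is *s-rooted* if the tail of every edge in $\delta^+(X)$ is reachable from $s$ in $G[X]$. It is *t-rooted* if the head of every such edge reaches $t$ in $G[V\setminus X]$. A cut is minimal exactly when each of its edges lies on an s-t-path avoiding the others. This gives the following; see also [17, Corollary 2].

**Observation 1** *An s-t-set is basic if and only if it is s-rooted and t-rooted.*

The two properties are interchanged by reversing all edges, exchanging $s$ and $t$, and complementing $X$. This is what we mean by symmetry below.

For $A\subseteq V\times V$, the network $G+A$ consists of the *edges* of $G$, with capacity one, and the *arcs* in $A$, with infinite capacity. A set *respects* $A$ if no arc of $A$ leaves it. Let $\mu(A)$ be the least order of an s-t-set respecting $A$, or $\infty$ if there is none. Let $\mathcal L(A)$ be the family of sets attaining this minimum. If $A\subseteq A'$ and $\mu(A)=\mu(A')$, then $\mathcal L(A')$ consists of the members of $\mathcal L(A)$ that respect $A'$.

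If $\mu=\mu(A)$ is finite, then $G+A$ contains s-t-paths $P_1,\dots,P_\mu$ that share no edge of $G$. We call them *flow paths*. The *residual graph* $D$ consists of $A$, the edges on no flow path, and a reversed copy of each flow path. A node set is *closed* if nothing in $D$ leaves it. The following facts are standard [14].

**Observation 2**

(i) *An s-t-set of order $k$ that respects $A$ is left by exactly $k-\mu$ arcs of $D$.*

(ii) *A closed set containing $s$ meets each flow path in an initial segment. In $G+A$ it is left only by the edges that follow these segments.*

(iii) *$\mathcal L(A)$ is the family of closed s-t-sets. In particular, it is closed under union and intersection. An edge that leaves one member lies on a flow path and enters no member.*

**Lemma 1** *Suppose that $\mu(A)$ is finite and all members of $\mathcal L(A)$ are basic. Then one can find in polynomial time integral capacities $c>0$ on $E$ for which all cuts $\delta^+(X)$, $X\in\mathcal L(A)$, are minimum s-t-cuts of $G$.*

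*Proof* Call an edge *live* if it leaves some member of $\mathcal L(A)$, and *forward* if it enters no member. Live edges are forward. Both properties can be tested by reachability in $D$.

For a live edge $e$, let $X_e$ be the smallest member containing its tail. Then $e\in\delta^+(X_e)$. We show by induction on $|X_e|$ that the tail of $e$ is reachable from $s$ along forward edges. Since $X_e$ is basic, $G[X_e]$ contains a path $Q$ from $s$ to this tail. Let $Q'$ be the part of $Q$ after its last live edge $f$, or all of $Q$ if $Q$ has no live edge.

The path $Q'$ leaves no member. If it entered a member $Y$, then $Y$ would contain the tail of $e$, hence $X_e$, and hence all of $Q'$. This is impossible, so the edges of $Q'$ are forward. If $f$ exists, both of its ends lie in $X_e$. Thus $X_f\subsetneq X_e$, and induction applies to $f$.

By symmetry, the head of $e$ reaches $t$ along forward edges. The first of these two paths lies inside $X_e$ and the second outside. Together with $e$ they form an s-t-path $Q_e$ that leaves every member exactly once.

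Let $y:=\sum_{e\text{ live}}\chi^{Q_e}$. Set $c_e:=y_e$ for live edges and $c_e:=y_e+1$ for all other edges. The capacity of any s-t-cut is at least the number of live edges, and the members of $\mathcal L(A)$ attain this bound. □

## 3 Cuts with few edges

We first place every basic set of order $k$ in one of few lattices $\mathcal L(A)$. These lattices may also have members that are not basic. Section 3.2 provides the tool for removing them.

### 3.1 Raising the flow value

We use the bound on important cuts [4, 12] in the following form; see [5, Chapter 8] for directed graphs.

**Lemma 2** *Let $H$ be a directed graph with nodes $\sigma\ne t$. Consider the sets $T$ with $t\in T$ and $\sigma\notin T$ that are entered by at most $\ell$ edges and whose nodes all reach $t$ in $H[T]$. At most $4^\ell$ of these sets are inclusionwise maximal. They can be listed in time $2^{O(\ell)}$ times a polynomial.*

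The next lemma selects a prescribed piece of a path while avoiding a few earlier pieces. The number of selections does not depend on the length of the path.

**Lemma 3** *Let $k\ge1$, and let the nodes of an s-t-path in $G+A$ be partitioned into consecutive segments $W_0,\dots,W_m$. In time $2^{O(k)}$ times a polynomial one can find a family $\mathcal S$ of fewer than $144k^4$ subsets of $\{0,\dots,m\}$ with the following property. Let $X$ be a basic set of order $k$ that respects $A$, let $W_q\neq\emptyset$, and suppose that*
$$B:=\{p<q\mid W_p\not\subseteq X\}$$
*has at most $k$ elements. Then some $S\in\mathcal S$ contains $q$ and is disjoint from $B$.*

*Proof* We may discard empty segments. For each $q$ we first construct a small set $M_q$ that contains $B$ for every choice of $X$.

Add to $G$ a node $\sigma$ and nodes $z_p$ for $p<q$, with edges $(\sigma,z_p)$ and $(z_p,w)$ for $w\in W_p$. Apply Lemma 2 with $\ell=2k$. Each listed set contains at most $2k$ nodes $z_p$. Let $M_q$ consist of those $p<q$ for which a listed set contains some $z_{p'}$ with $p-k<p'\le p$. Then $|M_q|\le2k^2\,16^k<2^{6k}$.

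Given $X$, let $T$ be the set of nodes that reach $t$ in $G[V\setminus X]$. Only edges of $\delta^+(X)$ enter $T$ in $G$. Add to $T$ all $z_p$ with $W_p\cap T\ne\emptyset$. There are at most $|B|\le k$ of them, so the resulting set is entered by at most $2k$ edges. It therefore lies in a listed set.

Now let $p\in B$. Start at a node of $W_p\setminus X$ and go back along the path to the point where it last left $X$. It did so along an edge of $G$, whose head lies in $T$ because $X$ is t-rooted. Let $W_{p'}$ contain this head. All of $p',\dots,p$ belong to $B$, so $p-k<p'\le p$. Hence $B\subseteq M_q$.

Color the indices greedily in increasing order with $2^{6k}$ colors, so that the color of $q$ does not occur in $M_q$. Choose a prime $\pi$ with $6k^2<\pi<12k^2$. Read the color of $p$ as a polynomial $g_p$ over $\mathbb F_\pi$ of degree less than $6k$ with coefficients in $\{0,1\}$. Let $\mathcal S$ consist of the sets
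$$\{p\mid g_p(\xi)=\eta\},\qquad \xi,\eta\in\mathbb F_\pi .$$
For $p\in B$, the polynomials $g_p$ and $g_q$ agree at fewer than $6k$ points. Thus some $\xi$ satisfies $g_p(\xi)\ne g_q(\xi)$ for all $p\in B$, and we take $\eta:=g_q(\xi)$. □

**Lemma 4** *For $k\ge1$ there are at most $(144k^6)^{2k}$ arc sets $A$ with $\mu(A)=k$ such that every basic set of order $k$ belongs to one of the lattices $\mathcal L(A)$. They can be found in time $(2k)^{O(k)}$ times a polynomial.*

*Proof* A *guide* is a sequence of nodes $s=h_0,h_1,\dots,h_m=t$, not necessarily a path. We build a search tree whose states consist of an arc set $A$ and a collection of guides. The initial state has $A=\emptyset$ and the single guide $(s,t)$. A state with $\mu(A)\ge k$ is a leaf, and we output $A$ if $\mu(A)=k$.

In any other state, compute flow paths $P_1,\dots,P_\mu$ and the residual graph $D$. Choose a guide $h_0,\dots,h_m$ and a flow path $P_i$. Let $R_p$ be the set of nodes reachable in $D$ from $\{h_0,\dots,h_p\}$, with $R_{-1}:=\emptyset$. Let $w_p$ be the last node of $P_i$ in $R_p$, and let $W_p$ be the set of nodes of $P_i$ in $R_p\setminus R_{p-1}$. By Observation 2 (ii), the sets $W_p$ partition $P_i$ into consecutive segments. For every such choice we create children of two kinds.

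(a) Add the arcs $(w_p,h_{p+1})$, $0\le p<m$, to $A$.

(b) For a set $S$ in the family of Lemma 3, add a new guide. It consists of $s$, the nodes of $\bigcup_{p\in S}W_p$ in their order on $P_i$, and $t$.

Operation (b) is allowed at most $k$ times on a branch. After operation (a), the nodes $h_1,\dots,h_m=t$ are, one after the other, reachable from $s$ in the residual graph. So (a) increases $\mu(A)$, and the tree has depth at most $2k$. A state that is not a leaf has at most $k+1$ guides and $k-1$ flow paths, and hence at most $144k^6$ children. This proves the bounds on size and time.

Fix a basic set $X$ of order $k$. The *safe part* of a guide is its longest initial segment inside $X$. An edge of $\delta^+(X)$ is *exposed* if its tail lies in the safe part of some guide. Exposed edges stay exposed, since guides are never removed.

*Claim* Suppose that $X$ respects $A$ and $\mu(A)<k$. Then either some operation (b) exposes a new edge, or $X$ respects the result of some operation (a).

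At most $k$ edges can be exposed. The claim therefore yields a branch on which $X$ respects $A$ throughout and which ends with $\mu(A)=k$. At its leaf, $X\in\mathcal L(A)$.

To prove the claim, let $K$ be the set of nodes reachable in $D$ from the safe parts of all guides. For each $i$, the last node of $P_i$ in $K$ is reachable from the safe part $h_0,\dots,h_a$ of a single guide. Once $i$ has been chosen we use this guide, so that this last node is $w_a$.

*Case 1: Some flow path $P_i$ leaves $K$ along an edge with both ends in $X$.* Follow $P_i$ from this edge until it next leaves $X$, say along $e=(u,v)$. Since $u\notin K$, the edge $e$ is not exposed, and $u\in W_q$ for some $q>a$. All nodes of $P_i$ from $w_a$ to $u$ lie in $X$. Hence every $p<q$ with $W_p\not\subseteq X$ satisfies $p\le a$.

For such a $p$, there is a path in $D$ from $h_p\in X$ to a node of $W_p\setminus X$. This path lies in $R_p\setminus R_{p-1}$, because $R_{p-1}$ is closed. The paths for different $p$ are thus disjoint, and each of them leaves $X$. By Observation 2 (i), there are at most $k$ such indices. Lemma 3 gives a set $S$ that contains $q$ and none of them. The safe part of the corresponding new guide contains $u$, so $e$ becomes exposed.

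*Case 2: No flow path leaves $K$ along an edge with both ends in $X$.* By Observation 2 (ii), no edge of $G[X]$ leaves $K$. Since $X$ is s-rooted,
$$\text{the tails of all edges in }\delta^+(X)\text{ lie in }K. \tag{1}$$
Suppose that on every flow path the last node in $K$ belongs to $X$. Then $t\notin K$, and $\delta^+(K)$ is an s-t-cut with $\mu<k$ edges that is contained in $\delta^+(X)$. This contradicts minimality.

We can therefore choose $i$ with $w_a\notin X$. No later node of $P_i$ belongs to $X$, for otherwise $P_i$ would leave $X$ at a node outside $K$, contrary to (1). Thus $w_p\notin X$ for $p\ge a$, while $h_{p+1}\in X$ for $p<a$. None of the arcs added by operation (a) leaves $X$. □

### 3.2 Restoring minimality

**Lemma 5** *Let $G$ be any directed graph, and let $1\le\mu(A)=k<\infty$. There are at most $k^{2k}$ arc sets $A'\supseteq A$ with $\mu(A')=k$ such that the union of the lattices $\mathcal L(A')$ is exactly the set of s-rooted members of $\mathcal L(A)$. They can be found in time $k^{2k}$ times a polynomial.*

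*Proof* Fix flow paths $P_1,\dots,P_k$ in $G+A$. Every member of $\mathcal L(A)$ meets each $P_j$ in an initial segment, and its cut consists of one edge of each $P_j$.

We again use a search tree. A state consists of $A'\supseteq A$ with $\mu(A')=k$, a set $J\subseteq[k]$, and a set $E_j$ of edges of $P_j$ for each $j\in J$. We maintain the following for all $j\in J$ and $Y\in\mathcal L(A')$.

(i) The edge of $P_j$ leaving $Y$ belongs to $E_j$.

(ii) If the tail of an edge in $E_j$ belongs to $Y$, then it is reachable from $s$ in $G[Y]$.

We start with $A'=A$ and $J=\emptyset$. When $J=[k]$, all members of $\mathcal L(A')$ are s-rooted, and we output $A'$.

To form a child, choose $i\notin J$ and, unless $J$ is empty, choose $j\in J$. Let $h_0:=s$, and let $h_1,h_2,\dots$ be the heads of the edges in $E_j$, in their order on $P_j$. If $J=\emptyset$, use only $h_0$. Let $G_J$ be $G$ without the edges in $\bigcup_{l\in J}E_l$.

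Search $G_J$ exhaustively from $h_0$, then from $h_1$, and so on, never visiting a node twice. List the edges in the order in which they are scanned. For each listed edge $f$, the search gives a path $Q_f$ from some $h_p$ to the tail of $f$ that uses only edges listed before $f$.

Let $E_i$ consist of the listed edges of $P_i$ that lie later on $P_i$ than all previously listed edges of $P_i$. Add $i$ to $J$, and add to $A'$

- an arc parallel to each edge of $P_i$ outside $E_i$, and
- for each $f\in E_i$, arcs from the tail of $f$ to all nodes of $Q_f$.

Discard the child if $\mu(A')$ has increased.

The first group of arcs enforces (i) for $i$. For (ii), suppose that $Y$ contains the tail of $f\in E_i$. Then $Y$ contains $Q_f$, including its first node $h_p$. If $p\ge1$, then $Y$ also contains the tail of the edge in $E_j$ with head $h_p$, since it meets $P_j$ in an initial segment. Property (ii) for $j$ now shows that $h_p$, and hence the tail of $f$, is reachable in $G[Y]$. The tree has depth at most $k$, and each state has at most $k^2$ children.

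It remains to show that an s-rooted set $X\in\mathcal L(A')$ survives in some child whenever $J\ne[k]$. Take $e\in\delta^+(X)$ on a flow path with index outside $J$, and a path in $G[X]$ from $s$ to the tail of $e$. If this path lies in $G_J$, choose $j$ arbitrarily and set $a:=0$. Otherwise its last edge outside $G_J$ belongs to some $E_j$. Choose this $j$, and let $h_a$ be the head of that edge. In both cases $h_0,\dots,h_a\in X$, and $e$ is listed before any search from a later node $h_p$ begins.

Let $f$ be the first listed edge whose head is outside $X$. It is listed no later than $e$, so all nodes visited before it lie in $X$. Thus $f\in\delta^+(X)$. By (i), $f$ lies on a path $P_i$ with $i\notin J$, and we choose this $i$.

Previously listed edges of $P_i$ lie inside $X$ and therefore precede $f$ on $P_i$. Hence $f\in E_i$, and $X$ respects the first group of arcs. If $g\in E_i$ is listed no later than $f$, then $Q_g$ lies in $X$. If $g\in E_i$ is listed later, then it follows $f$ on $P_i$, and its tail is outside $X$. So $X$ respects the second group as well. In particular, the child is not discarded. □

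## 4 Near-minimum cuts

### 4.1 Directed graphs

Fix edge-disjoint s-t-paths $P_1,\dots,P_\lambda$ in $G$. Reversing one of them lowers the order of every s-t-set by one. We show that, for a basic set of order $\lambda+r$, all but $2r$ of the paths can be reversed without losing the connections that make it basic.

Let $X$ be an s-t-set and $e\in\delta^+(X)$. If $e$ lies on $P_j$, its *stretch* is the longest subpath of $P_j$ that ends with $e$ and whose edges all have their tails in $X$. If $e$ lies on no $P_j$, its stretch is $e$ alone. Stretches are edge-disjoint, and every edge of a path $P_j$ with tail in $X$ belongs to one. The first stretch of each $P_j$ is called *initial*. If $X$ has order $\lambda+r$, exactly $r$ stretches are not initial.

For $I\subseteq[\lambda]$, let $E(I)$ be $E$ without the edges of the paths $P_j$, $j\notin I$. We call $X$ *$I$-rooted* if every stretch has an edge whose tail is reachable from $s$ in $G[X]$ along edges of $E(I)$. This property is preserved when $I$ is enlarged.

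**Lemma 6** *Every s-rooted set $X$ of order $\lambda+r$ is $I$-rooted for some $I$ with $|I|\le r$.*

*Proof* Let $F$ be the set of edges whose tails are reachable from $s$ in $G[X]$. Each stretch meets $F$ in a nonempty final segment. To every $f\in F$ with tail other than $s$, assign a *parent* in $F$ whose head is the tail of $f$, in such a way that no cycles arise. A search from $s$ gives such an assignment. It makes $F$ the vertex set of a forest whose roots are the edges with tail $s$.

Choose the assignment so that as many edges of the paths $P_j$ as possible have their predecessor on that path as parent. Then two consecutive edges $g,f\in F$ of a path $P_j$ lie in the same tree, since otherwise we could make $g$ the parent of $f$. Hence each stretch meets exactly one tree. An initial stretch contains the root of its tree.

Consider a tree that meets $b\ge1$ stretches that are not initial. List its elements with parents before children, and number these stretches $\Pi_1,\dots,\Pi_b$ by first appearance. Put into $I$ the indices of the paths that contain the root or one of $\Pi_1,\dots,\Pi_{b-1}$. These are at most $b$ indices.

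Let $f$ be the first listed edge of some $\Pi_l$. Each proper ancestor of $f$ lies on no path $P_j$, or in the initial stretch containing the root, or in one of $\Pi_1,\dots,\Pi_{l-1}$. The ancestors therefore form a walk in $G[X]$ from $s$ to the tail of $f$ along edges of $E(I)$.

Doing this for all trees uses at most $r$ indices. Initial stretches satisfy the condition because they start in $s$. □

Let $G^I$ arise from $G$ by reversing the paths $P_j$, $j\notin I$. Every s-t-set satisfies
$$|\delta^+_{G^I}(X)|=|\delta^+_G(X)|-(\lambda-|I|). \tag{2}$$
Consequently, $\mathcal L(A)$ is the same family for $G$ and for $G^I$. The symbol $\mu$ continues to refer to $G$.

**Lemma 7** *Let $I\subseteq[\lambda]$, $r\ge1$, and $k:=|I|+r$.*

(i) *An $I$-rooted set is s-rooted both in $G$ and in $G^I$.*

(ii) *Let $\mu(A)=\lambda+r$. There are at most $k^{2k}$ sets $A'\supseteq A$ with $\mu(A')=\lambda+r$ such that the union of the lattices $\mathcal L(A')$ is exactly the set of $I$-rooted members of $\mathcal L(A)$. They can be found in time $k^{2k}$ times a polynomial.*

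*Proof* Construct a graph $\widehat G$ from $(V,E(I))$ as follows. For each $j\notin I$, add a new copy $v^j$ of every node $v$ of $P_j$, an edge $(v,v^j)$, and the reversed path $P_j$ on the copies. The terminals are the original nodes $s$ and $t$. For an s-t-set $X$, let $\widehat X$ consist of $X$ and all copies of its nodes.

We claim that $X$ is $I$-rooted if and only if $\widehat X$ is s-rooted in $\widehat G$. A path from $s$ in $\widehat G$ first uses edges of $E(I)$. It may then move to the copy of one path $P_j$ and follow it backwards, but it cannot return to $V$. Two kinds of edges leave $\widehat X$.

- The first kind are the edges $e\in\delta^+_G(X)\cap E(I)$. The stretch of such an edge lies in $E(I)$. So the tail of $e$ is reachable in $\widehat G[\widehat X]$ if and only if the tail of some edge of its stretch is.
- The second kind consists of one edge for each stretch that is not initial and lies on a path $P_j$, $j\notin I$. The tail of this edge is $b^j$, where $b$ is the first node of the stretch. It is reachable in $\widehat G[\widehat X]$ if and only if the tail of some edge of the stretch is.

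Initial stretches impose no condition, so the claim follows.

For (i), following each stretch forwards shows that $X$ is s-rooted in $G$. Identifying every node of $\widehat G$ with its copies shows that $X$ is s-rooted in $G^I$.

For (ii), extend $A$ by arcs in both directions between every node and its copies. By (2), the resulting network on $\widehat G$ has minimum cut value $k$, and its lattice is $\{\widehat X\mid X\in\mathcal L(A)\}$. Apply Lemma 5 to it. In the arcs obtained, replace each copy by its original node. □

We can now combine the constructions.

**Theorem 1** *Let $G$ be directed and $r\ge1$. There is a family $\mathcal A$ of at most $N(\lambda,r)=\lambda^{2r}(6r)^{48r}$ arc sets such that*
$$\{X\mid X\text{ is a basic set of order }\lambda+r\}=\bigcup_{A\in\mathcal A}\mathcal L(A).$$
*It can be computed deterministically in time $\lambda^{2r}(2r)^{O(r)}$ times a polynomial in the size of $G$.*

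*Proof* Consider every $I\subseteq[\lambda]$ with $|I|=\min\{\lambda,2r\}$, and let $k:=|I|+r\le3r$. Apply Lemma 4 to $G^I$ and $k$. By (2), each resulting set $A$ has $\mu(A)=\lambda+r$. Apply Lemma 7 (ii) to each of these sets, and then its symmetric version to each result. Let $\mathcal A$ collect all arc sets obtained. Then
$$|\mathcal A|\le\lambda^{2r}\,(144k^6)^{2k}\,k^{4k}\le\lambda^{2r}(2k)^{16k}\le N(\lambda,r),$$
and the time bound follows in the same way. By Lemma 7 (i) and its symmetric version, all members of the final lattices are s-rooted and t-rooted in $G$. So they are basic.

Conversely, let $X$ be a basic set of order $\lambda+r$. Lemma 6 and its symmetric version give two index sets of size at most $r$. Choose $I$ containing both. By Lemma 7 (i), symmetry, and (2), $X$ is a basic set of order $k$ in $G^I$. It therefore belongs to one of the lattices from Lemma 4, and it survives both applications of Lemma 7 (ii). □

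For $r=0$ the single lattice $\mathcal L(\emptyset)$ suffices, since all sets of order $\lambda$ are basic.

### 4.2 Faces and undirected graphs

If $G$ is undirected, replace each edge by two opposite directed edges. This preserves the order of every s-t-set $X$. An undirected s-t-path has exactly one edge in $\delta(X)$ if and only if the corresponding directed path has exactly one edge in $\delta^+(X)$. So the basic sets are preserved as well, and Theorem 1 carries over.

**Theorem 2** *Let $G$ be directed or undirected and $r\ge1$. There are at most $2N(\lambda,r)$ bounded faces of $P^{\uparrow}_{s\text{-}t\text{-cut}}$ that together contain every vertex $\chi^C$ with $|C|\le\lambda+r$. Positive integral capacity vectors defining these faces can be computed in time $\lambda^{2r}(2r)^{O(r)}$ times a polynomial in the size of $G$.*

*Proof* The orders $\lambda,\dots,\lambda+r$ require at most $1+\sum_{i=1}^rN(\lambda,i)\le2N(\lambda,r)$ lattices. For directed graphs, apply Lemma 1 to each of them.

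For undirected graphs, construct the paths $Q_e$ from the proof of Lemma 1 in the associated directed graph and then forget their directions. Each of them has exactly one edge in $\delta(X)$ for every member $X$. Call an undirected edge live if one of its two orientations is live, and define $y$ and $c$ as before. Again every cut has capacity at least the number of paths, with equality for all members. □

These faces may also contain cuts with more edges. The description in Theorem 1 is exact, however, which has the following consequence.

**Corollary 1** *Let $G$ be directed or undirected, let $r\ge1$, and let $\mathcal C$ be the set of minimal s-t-cuts with exactly $\lambda+r$ edges.*

(i) *For weights $w\in\mathbb Q^E$ of arbitrary sign, one can find a cut of least weight in $\mathcal C$, or decide that $\mathcal C$ is empty, in time $\lambda^{2r}(2r)^{O(r)}$ times a polynomial in the input size.*

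(ii) *The polytope $\operatorname{conv}\{\chi^C\mid C\in\mathcal C\}$ has an extended formulation with $O\big(N(\lambda,r)(\lambda+r)|V|\big)$ inequalities.*

*Proof* The undirected case is a linear image of the directed one. Fix $A\in\mathcal A$ and flow paths in $G+A$. For $X\in\mathcal L(A)$, the entry of $\chi^{\delta^+(X)}$ at an edge $(u,v)$ is $\chi^X_u-\chi^X_v$ if the edge lies on a flow path, and zero otherwise. So the cut is a linear function of $\chi^X$. Minimizing a linear function over closed s-t-sets takes one minimum cut computation [15]. This proves (i).

For (ii), only the nodes on flow paths matter. Reachability in $D$ among these nodes is generated by at most $2(\lambda+r)|V|$ pairs $(u,v)$. We take the steps of the reversed flow paths and, for every node $u$ and every flow path, the last node $v$ of that path reachable from $u$. The system
$$z_u\le z_v\ \text{ for these pairs},\qquad 0\le z\le1,\qquad z_s=1,\qquad z_t=0$$
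is totally unimodular. Its integral solutions are the restrictions of the vectors $\chi^X$, $X\in\mathcal L(A)$. Finally, the convex hull of a union of polytopes has an extended formulation whose number of inequalities is linear in their total number of inequalities [1]. □

## 5 Lower bounds

Let $X$ and $Y$ be s-t-sets with an edge $e$ between $X\setminus Y$ and $Y\setminus X$. Then
$$\chi^{\delta^+(X)}+\chi^{\delta^+(Y)}\ \ge\ \chi^{\delta^+(X\cap Y)}+\chi^{\delta^+(X\cup Y)}+\chi^{\{e\}},$$
and the same holds for undirected cuts. So the two cuts are not both minimum for any $c>0$. We say that $X$ and $Y$ *conflict*.

**Theorem 3** *For all $\lambda,r\ge1$ there is a directed graph with minimum cut size $\lambda$ for which at least $\lfloor\lambda/(2r)\rfloor^{2r}$ bounded faces are needed to cover the vertices $\chi^C$ with $|C|\le\lambda+r$. There is also a directed graph that needs at least $4^{\lfloor r/5\rfloor}$ faces, and an undirected graph that needs at least $\binom{\lfloor\lambda/3\rfloor}{\lfloor r/2\rfloor}$.*

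*Proof* For $p\ge1$ consider the following gadget. For $a,b\in[p]$ it has the paths
$$s,u_{a1},\dots,u_{ap},t\qquad\text{and}\qquad s,v_{1b},\dots,v_{pb},t,$$
and the edge $e_{ab}=(u_{ab},v_{ab})$. Its minimum cut size is $2p$. Let
$$X_{ab}:=\{s\}\cup\{u_{aj}\mid j\le b\}\cup\{v_{ij}\mid j\ne b\text{ or }i<a\}.$$
Each of the $2p$ paths leaves $X_{ab}$ exactly once, and the only other edge leaving it is $e_{ab}$. The paths through $u_{ab}$ and $v_{ab}$ connect $e_{ab}$ to $s$ and $t$ on the correct sides. So $X_{ab}$ is basic of order $2p+1$.

The edge $e_{ab}$ enters $X_{a'b'}$ in each of the following cases:

- $a\ne a'$ and $b\ne b'$;
- $a=a'$ and $b>b'$;
- $b=b'$ and $a<a'$.

Hence the $p^2$ sets $X_{ab}$ conflict pairwise.

For the first bound we may assume $p:=\lfloor\lambda/(2r)\rfloor\ge1$. Take $r$ gadgets that share only $s$ and $t$, and add $\lambda-2pr$ edges $(s,t)$. Choosing one set $X_{ab}$ in each gadget gives $p^{2r}$ pairwise conflicting basic sets of order $\lambda+r$.

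For the second bound we may assume $g:=\lfloor r/5\rfloor\ge1$. Combine $g$ gadgets with $p=2$ in the same way. Add a new source with one edge to the old source and $\lambda-1$ edges to $t$. The minimum cut size is $\lambda$, and there are $4^g$ pairwise conflicting basic sets of order $5g+\lambda-1$.

For undirected graphs, use the gadget with single edges $su$, $uv$, $vt$ and double edges $sv$, $ut$. Its minimum cut size is three. The basic sets $\{s,v\}$ and $\{s,u\}$ have orders three and five, and they conflict. Take $\lfloor\lambda/3\rfloor$ gadgets sharing $s$ and $t$, and add edges $st$ until the minimum cut size is $\lambda$. Choosing $\{s,u\}$ in exactly $\lfloor r/2\rfloor$ gadgets and $\{s,v\}$ in the others gives the bound. □

By Observation 2 (iii), conflicting sets cannot belong to a common lattice $\mathcal L(A)$. In these examples each cut has only one defining set, so the lower bounds also apply to the number of arc sets in flow-augmentation.

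For directed graphs and every fixed $r\ge1$, Theorems 2 and 3 show that the worst-case number of faces is $\Theta(\lambda^{2r})$. Two gaps remain. For undirected graphs and fixed $r$, the exponent of $\lambda$ lies between $\lfloor r/2\rfloor$ and $2r$. For directed graphs and fixed $\lambda$, the number of faces lies between $2^{\Omega(r)}$ and $2^{O(r\log r)}$.
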